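# Distributed average tracking with near-minimal chattering from relative measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a connected undirected graph are to track the average of reference signals with common stabilizable linear dynamics and unknown bounded inputs. We measure chattering by the integral of the squared control rate. The benchmark is the least chattering of a centralized controller that knows all inputs in advance and keeps the errors within a tolerance $\varepsilon(t)$. For every $\kappa>0$ we construct an edge-based algorithm whose chattering, for every input and horizon, is at most $1+\kappa$ times this minimum, plus a term of order $\varepsilon(0)^2+\int\varepsilon^2$. Its tracking error is $O(\varepsilon\log(1/\varepsilon))$. The algorithm needs an upper bound on the number of agents, and relative measurements that are shared by the two ends of each link and have noise at most $\varepsilon$. It exchanges no other information and uses neither the topology nor the input bound. If the tolerance decays exponentially, tracking is asymptotically exact and the additive term is bounded. For constant tolerance, no causal algorithm with such a guarantee avoids the logarithm.

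## I. Introduction

In distributed average tracking, each agent holds one time-varying signal and must follow the average of all of them using local information. Applications and linear algorithms are surveyed in [3]. Chen, Cao and Ren [4] obtained exact tracking of signals with bounded derivatives through signum couplings. Zhao, Duan and Li [1] treated general linear dynamics with unknown bounded inputs; see also [2]. To avoid chattering, they replaced the signum function by a boundary layer of exponentially decreasing width. Later developments include high-order sliding modes [5], [6] and edge-wise funnel couplings [7].

The remedy for chattering in these works is continuity of the control. Continuity does not limit how much the control moves. Continuous sliding-mode controllers can chatter [8], and Section V gives an input for which the control of [1] has exponentially growing variation although the zero control already tracks. Implicit discretization removes the chattering caused by discretization, but not that caused by disturbances [10]. The question behind [1] therefore remains: how little can a tracking network chatter, and can local couplings attain that minimum?

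Following Levant [9], we quantify chattering by integrals of the control rate. We compare it, input by input, with the best centralized control chosen in hindsight under a tighter tolerance. This is competitive analysis with resource augmentation [11]. Competitive analysis has been applied to the number of updates in online tracking [12] and to centralized linear-quadratic control [13]. For a single integrator and total variation, our benchmark is a taut string problem [14]. We know of no such guarantee for distributed average tracking.

This note makes three contributions. First, on every connected undirected graph, an edge-based law brings the integral of the squared control rate within a factor $1+\kappa$ of the benchmark, up to an additive term. Thus neither causality nor the restriction to relative measurements forces a loss in the leading factor. Second, the same law is within a constant factor for total variation, keeps the controls bounded, and retains all its guarantees under link noise within the tolerance. Third, the leading factor cannot be reduced below one, and the logarithmic loss of accuracy is necessary.

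*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_p$ is the $L^p$ norm of a signal on $[0,T]$. The functions $\sinh$ and $\lceil a\rfloor^2=a|a|$ act componentwise. For scalars,
$$
|\lceil a\rfloor^2-\lceil b\rfloor^2|\le|a-b|(|a|+|b|),\qquad (a-b)(\lceil a\rfloor^2-\lceil b\rfloor^2)\ge\tfrac12|a-b|^3. \tag{1}
$$
Symbols without an agent index denote stacked vectors.

Constants may change from line to line. In terms of the data introduced below, constants $\Gamma\ge1$ depend only on $A,B,\varphi,N$ and grow at most polynomially in $N$. Constants $C$ may also depend on $k$ and on a bound for $\|\xi(0)\|/\delta(0)$. Neither kind depends on the inputs, their bound, the noise or the horizon.

## II. Preliminaries

### A. Graph Theory

Let $\mathcal G$ be a simple graph with $N\ge2$ nodes, neighbor sets $\mathcal N_i$ and oriented incidence matrix $D$. Put $\mathcal D=D\otimes I_m$ and $\mathcal Z=\{e\in\mathbb R^{Nm}:\sum_ie_i=0\}$.

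**Assumption 1.** $\mathcal G$ is a connected undirected graph.

**Lemma 1.** *Let $e\in\mathcal Z$. Then $\|e\|\le\Gamma\|\mathcal D^Te\|$. If each entry of $q$ has the same sign ($+$, $-$ or $0$) as the corresponding entry of $\mathcal D^Te$, then $\|q\|\le\Gamma\|\mathcal Dq\|$.*

**Proof:** It suffices to treat $m=1$. Any two nodes are joined by a path with fewer than $N$ edges, which gives the first claim. For the second, take an edge $l=\{i,j\}$ with $e_i>e_j$, and sum the entries of $Dq$ over the nodes whose value is at least $e_i$. Edges inside this set cancel. Each edge $l'$ leaving it, including $l$, contributes $|q_{l'}|$. Hence $|q_l|\le\sqrt N\|Dq\|$. ∎

### B. A Secant Estimator

We estimate velocities from level-crossing times, as is commonly done with encoders [16]. Fix $0<\Delta\le1/64$. For a right-continuous scalar signal $z$, define the events
$$
t_0=0,\qquad t_{j+1}=\inf\{t>t_j:|z(t)-z(t_j)|\ge\Delta\}.
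$$
Set $\mathcal Sz=0$ on $[0,t_1)$ and
$$
\mathcal Sz(t)=\frac{z(t)-z(t_{j-1})}{t-t_{j-1}},\qquad t_j\le t<t_{j+1},\quad j\ge1.
$$
The operator $\mathcal S$ is causal and odd, and it stores only the last two events. It acts on vectors componentwise.

**Lemma 2.** *Let $p\in\{1,2,\infty\}$. Suppose that $y\in C^1[0,T]$, that $\dot y$ is absolutely continuous with $\ddot y\in L^p$, and that $|z-y|\le\Delta^{3/2}$. Then, with an absolute constant $c$,*
$$
\|(\mathcal Sz-\dot y)^2\|_p\le c\Delta\big(\|\ddot y\|_p+\|\dot y^2\|_p\big)+c\big(1+\dot y(0)^2\big).
$$

**Proof:** Since $\Delta^{3/2}\le\Delta/8$,
$$
|y-y(t_j)|\le2\Delta\ \text{ on }[t_j,t_{j+1}],\qquad |y(t_{j+1})-y(t_j)|\ge\Delta/2. \tag{2}
$$
In particular there are finitely many events in $[0,T]$. Let $I_0=[0,t_1]$ and $I_j=[t_{j-1},t_{j+1}]$, all truncated at $T$. On $I=I_j$, let $\tilde y$ be $y$ minus its chord. Then $|\tilde y|\le4\Delta$, the function $\tilde y$ vanishes at both ends, and $\tilde y'$ vanishes somewhere.

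We first record a Gagliardo–Nirenberg inequality:
$$
\|(\tilde y')^2\|_{p,I}\le16\Delta\|\ddot y\|_{p,I}. \tag{3}
$$
For $p=1,2$, integration by parts gives
$$
\int_I|\tilde y'|^{2p}\le4(2p-1)\Delta\int_I|\tilde y'|^{2p-2}|\ddot y|,
$$
and Hölder's inequality yields (3). For $p=\infty$, move from a maximum point of $|\tilde y'|$ to the nearest zero. On the way, $\tilde y$ changes by at least $\|\tilde y'\|_{\infty,I}^2/(2\|\ddot y\|_{\infty,I})$ and by at most $8\Delta$.

Let $j\ge1$, and let $\mathcal H\psi(t)$ be the mean of $\psi$ over $[t_{j-1},t]$. For $t\in[t_j,t_{j+1})$, (2) gives $\int_{t_{j-1}}^t|\dot y|\ge\Delta/2$. Therefore
$$
|\mathcal Sz-\dot y|\le|\mathcal H\tilde y'-\tilde y'|+\frac{2\Delta^{3/2}}{t-t_{j-1}}
\le|\mathcal H\tilde y'|+|\tilde y'|+4\sqrt\Delta\,\mathcal H|\dot y|.
$$
By Hardy's inequality [17], $\mathcal H$ has norm at most $2$ on $L^{2p}(I)$. With (3), the squared error on $[t_j,t_{j+1})$ has $L^p$ norm at most $c\Delta(\|\ddot y\|_{p,I}+\|\dot y^2\|_{p,I})$.

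On $I=I_0$ the error is $-\mu-\tilde y'$, where $\mu$ is the slope of the chord and $|\mu||I|\le2\Delta$. If $|\mu|\le2|\dot y(0)|$, then $\|\mu^2\|_{p,I}\le1+4\dot y(0)^2$. Otherwise $|\mu|\le2|\tilde y'(0)|$, and (3) settles $p=\infty$. For $p=1,2$, integration from a zero of $\tilde y'$ gives
$$
|\mu|^{2p}|I|\le c\Delta|\tilde y'(0)|^{2p-1}\le c\Delta\int_I|\tilde y'|^{2p-2}|\ddot y|\le c\big(\Delta\|\ddot y\|_{p,I}\big)^p .
$$
Almost every time lies in at most two of the $I_j$, so the local bounds combine to give the claim. ∎

## III. Distributed average tracking with near-minimal chattering

As in [1], the references and the agents satisfy
$$
\dot r_i=Ar_i+Bf_i,\qquad \dot s_i=As_i+Bu_i,\quad s_i(0)=0,\qquad x_i=s_i+r_i .
$$
Here $r_i\in\mathbb R^n$, and the unknown inputs $f_i\in\mathbb R^m$ are continuous with $\|f_i\|\le f_0$.

**Assumption 2.** $(A,B)$ is stabilizable and $\operatorname{rank}B=m\ge1$.

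Bars denote averages over the agents. The tracking errors $\xi_i=x_i-\bar r$ obey
$$
\dot\xi_i=A\xi_i+B(u_i+f_i-\bar f). \tag{4}
$$
We measure chattering by
$$
J_p(u;T)=\int_0^T\|\dot u(t)\|^p\,dt,\qquad p=1,2.
$$

Given a tolerance $\varepsilon(t)>0$, a *comparator* is a solution $(u^*,\xi^*)$ of (4) on $[0,T]$ such that $u^*$ is absolutely continuous, $u^*(0)=0$, and $\|\xi_i^*(t)\|\le\varepsilon(t)$ for all $i,t$. It may depend on all present and future inputs, and it may choose its initial error. Let $J_p^*(T)$ be the infimum of $J_p(u^*;T)$ over all comparators.

We propose the law
$$
\dot u_i=-k\,\delta(t)\sum_{j\in\mathcal N_i}\big\lceil \mathcal Sz_{ij}+\sinh z_{ij}\big\rfloor^2,\quad u_i(0)=0,\qquad
z_{ij}=\frac{K(x_i-x_j+\eta_{ij})}{\delta(t)}. \tag{5}
$$
The noise $\eta_{ij}$ is right-continuous, with
$$
\eta_{ji}=-\eta_{ij},\qquad\|\eta_{ij}(t)\|\le\varepsilon(t). \tag{6}
$$
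Antisymmetry means that both ends of a link use the same measurement. It holds, for example, when the noise arises from the agents' readings of their own references.

**Algorithm 1.** The parameters of (5) are chosen in three steps.

1. Take $\varphi>0$ such that $(A+\varphi I,B)$ is stabilizable. Let $P>0$ solve
$$P(A+\varphi I)+(A+\varphi I)^TP-PBB^TP+I=0,$$
and set $K=(B^TPB)^{-1}B^TP$, so that $KB=I$.
2. Choose the tolerance $\varepsilon(t)=\varepsilon_\infty+\varepsilon_0\mathrm e^{-\varphi t}$, where $\varepsilon_\infty,\varepsilon_0\ge0$ are not both zero.
3. Choose a coupling strength $k\ge2$. Set $\Delta=k^{-6}$ and $\delta(t)=3\|K\|k^9\varepsilon(t)$.

The rate $\lambda=-\dot\delta/\delta$ satisfies $0\le\lambda\le\varphi$ and $|\dot\lambda|\le\varphi^2$. Each link contributes opposite terms to its two ends, so $\sum_iu_i=0$. It follows, as in [1, Lemma 2], that $\sum_i\xi_i=\sum_is_i=0$.

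The idea behind (5) is as follows. With exact velocities and without the $\sinh$ term, the links are quadratic dampers, and the error velocities follow a forced gradient flow. For such flows, the $L^2$ norm of the gradient is at most that of the forcing, up to an initial term [15]. This classical estimate has constant one on every graph. The quadratic law lowers the gain when motion is slow, which limits the response to noise. The $\sinh$ term restores positions, and additive noise changes it only by a small relative amount at large errors.

Three lemmas prepare the proof.

**Lemma 3.** *If $\dot X=(A+\lambda I)X+Ba$ for some input $a$, then $\|X\|_p\le\Gamma(\|X(0)\|+\|KX\|_p)$ for $1\le p\le\infty$.*

**Proof:** Put $e=KX$ and $\zeta=X-Be$. Then $B^TP\zeta=0$ and $\dot\zeta=(I-BK)(A+\lambda I)X$. The Riccati equation and $\lambda\le\varphi$ give
$$
\tfrac{d}{dt}\zeta^TP\zeta\le-\|\zeta\|^2+2\|PAB\|\,\|\zeta\|\,\|e\|.
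$$
Hence $\|\zeta\|$ is bounded by an exponentially decaying multiple of $\|\zeta(0)\|$ plus the convolution of $\|e\|$ with an integrable exponential. Young's convolution inequality finishes the proof. ∎

From now on let $F=f_0+\varepsilon(0)$.

**Lemma 4.** *There is a comparator on $[0,\infty)$ with $\|u^*\|\le CF$ and $\|\dot u^*\|\le CF^2/\delta$.*

**Proof:** Take $\xi_i^*(0)=0$ and $u_i^*=-Le$, where $X=\xi_i^*/\delta$, $e=KX$ and $L>0$. Then
$$
\delta\dot e=-Le+d,\qquad d=f_i-\bar f+\delta K(A+\lambda I)X.
$$
On any $[0,T]$, this equation and Lemma 3 give
$$
L\|e\|_\infty\le\|d\|_\infty\le2f_0+\Gamma\delta(0)\|e\|_\infty.
$$
Let $L$ be a large constant multiple of $F$, so that $L\ge2\Gamma\delta(0)$. Then $L\|e\|_\infty\le\|d\|_\infty\le4f_0$. Consequently $\|u_i^*\|\le4f_0$, $\|\dot u_i^*\|\le8Lf_0/\delta$, and $\|\xi_i^*\|\le4\Gamma f_0\delta/L$. The last bound is at most $\varepsilon$ if the multiple is large enough. ∎

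The next lemma reconciles the $\sinh$ term with the gradient estimate. Its proof must account for link forces that cancel around cycles and are invisible at the nodes. For $e,v\in\mathcal Z$, write
$$
y=\mathcal D^Te,\quad\nu=\mathcal D^Tv,\quad\rho=\sinh y,\quad
\Phi=\mathcal D\lceil\nu+\rho\rfloor^2,\quad Z=1+\|v\|+\|\rho\|. \tag{7}
$$

**Lemma 5.** *There are a constant $\Gamma_*$ and a $C^1$ function $W(e,v)$, both independent of $k$, such that $Z^3/\Gamma_*\le W\le\Gamma_*Z^3$ and*
$$
\dot W\le\Phi^T\dot v+\Gamma_*(\|\Phi\|^2+1)-Z^4
$$
*almost everywhere along every absolutely continuous curve in $\mathcal Z\times\mathcal Z$ with $\dot e=v$.*

**Proof:** Put $\omega=\nu+\rho$ and
$$
V=1+\sum_l\int_0^{y_l}\lceil\sinh s\rfloor^2ds.
$$
Each integral equals $(\sinh|y_l|\cosh y_l-|y_l|)/2$. Thus $\sqrt V$ and $1+\|\rho\|$ are within a factor $\Gamma$ of each other. By (1) and Lemma 1,
$$
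\dot V=\nu^T\lceil\rho\rfloor^2=v^T\Phi-\nu^T\big(\lceil\omega\rfloor^2-\lceil\rho\rfloor^2\big)\le Z\|\Phi\|-\|v\|^3/\Gamma_1. \tag{8}
$$
The vectors $\lceil\nu\rfloor^2$ and $\lceil\rho\rfloor^2$ have the signs of $\mathcal D^Tv$ and $\mathcal D^Te$, respectively. Apply Lemma 1 to each, and compare it with $\lceil\omega\rfloor^2$ through (1). This gives
$$
\|v\|^2\le\Gamma_2(\|\Phi\|+Z\|\rho\|),\qquad\|\rho\|^2\le\Gamma_2(\|\Phi\|+Z\|v\|). \tag{9}
$$

Set $\beta=1/(18\Gamma_2)$ and $\alpha=\beta^3/(2\Gamma_1)$. Suppose first that $Z\ge3$ and $\|\Phi\|\le\alpha Z^2$. The larger of $\|v\|$ and $\|\rho\|$ is at least $Z/3$, so by (9) the smaller is at least $\beta Z$. Then (8) gives $\dot V\le-\alpha Z^3$, and $\sqrt V\ge\beta Z/\Gamma$. Hence $\frac d{dt}V^{3/2}\le-Z^4/\Gamma_3$.

In the remaining case, $Z^4\le81+\|\Phi\|^2/\alpha^2$, while $\frac d{dt}V^{3/2}\le\Gamma Z^4$ always holds. In both cases,
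$$
\tfrac d{dt}V^{3/2}\le-Z^4/\Gamma_3+\Gamma(\|\Phi\|^2+1).
$$
Finally,
$$
\frac d{dt}\,\frac13\sum_l|\omega_l|^3=\Phi^T\dot v+\sum_l\lceil\omega_l\rfloor^2\nu_l\cosh y_l\le\Phi^T\dot v+\Gamma_4Z^4.
$$
The function $W=\frac13\sum_l|\omega_l|^3+\Gamma_3(\Gamma_4+1)V^{3/2}$ therefore satisfies the differential inequality. It is comparable to $Z^3$ because $\|\omega\|\le\Gamma Z$ and $\|v\|\le\Gamma(\|\omega\|+\|\rho\|)$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is $k_0$, depending only on $A,B,\varphi,N$ and polynomially bounded in $N$, with the following property. If (5) is designed by Algorithm 1 with $k\ge k_0$, then for all initial references, all admissible inputs and all noises satisfying (6), the solution exists on $[0,\infty)$. For every $T$,*
$$
J_2(u;T)\le\Big(1+\frac{k_0}k\Big)J_2^*(T)+C\Big(\varepsilon(0)^2+\int_0^T\varepsilon^2dt\Big), \tag{10}
$$
$$
J_1(u;T)\le k_0k\,J_1^*(T)+C\Big(\varepsilon(0)+\int_0^T\varepsilon\,dt\Big). \tag{11}
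$$
*Moreover, for every $t\ge0$,*
$$
\|\xi(t)\|\le C\varepsilon(t)\log\Big(2+\frac F{\varepsilon(t)}\Big),\qquad\|u(t)\|\le CF. \tag{12}
$$

**Proof:** Between events, the closed loop is an ordinary differential equation whose right side is locally Lipschitz in the state, and measurable and locally bounded in time. It has a unique maximal solution. Fix $T$ in its interval of existence, $p\in\{1,2,\infty\}$, and a comparator with $\dot u^*\in L^p$. Put $\Theta_p=(1+T)^{1/p}$, with $\Theta_\infty=1$.

*Step 1: Subtracting the comparator.* Let $\Pi$ be the orthogonal projection that subtracts the average over the agents. Put
$$
g=\Pi u^*,\qquad X=\frac{\xi-\Pi\xi^*}{\delta},\qquad a=\frac{u-g}{\delta},\qquad e_i=KX_i,\qquad v=\dot e .
$$
Then $e,v\in\mathcal Z$ and $\|\dot g\|\le\|\dot u^*\|$. The unknown inputs cancel in (4), leaving
$$
\dot X_i=(A+\lambda I)X_i+Ba_i,\qquad v_i=K(A+\lambda I)X_i+a_i. \tag{13}
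$$
One more differentiation gives
$$
\dot v=\frac{\dot u-\dot g}\delta+b,\qquad b_i=\lambda a_i+\dot\lambda e_i+K(A+\lambda I)\dot X_i,
$$
and (13) shows that $\|b\|\le\Gamma(\|v\|+\|X\|)$.

Use the notation (7), and stack the $z_{ij}$ according to the orientation of $D$. Since $a(0)=0$, we have $\|X(0)\|+Z(0)\le C$. Also,
$$
\|z_{ij}-y_{ij}\|=\frac{\|K(\xi_i^*-\xi_j^*+\eta_{ij})\|}{\delta}\le k^{-9}=\Delta^{3/2}. \tag{14}
$$
Thus the comparator's tracking error enters only as additional noise. With $\hat\Phi=\mathcal D\lceil\mathcal Sz+\sinh z\rfloor^2$, law (5) reads $\dot u=-k\delta\hat\Phi$. Hence
$$
\dot v=-k\Phi+w,\qquad w=-\dot g/\delta-k(\hat\Phi-\Phi)+b. \tag{15}
$$

*Step 2: Estimates in terms of $w$.* Let $k\ge2\Gamma_*$. Lemma 5 gives
$$
\dot W\le-(k-\Gamma_*)\|\Phi\|^2+\|\Phi\|\|w\|-Z^4+\Gamma_*. \tag{16}
$$
We claim that
$$
\|Z^2\|_p\le\Gamma\|w\|_p+C\Theta_p. \tag{17}
$$
Indeed, (16) implies $\dot W\le\|w\|^2-Z^4+\Gamma_*$, and integration proves the case $p=2$. The case $p=\infty$ follows because $W$ is comparable to $Z^3$ and decreases whenever $Z^4>\|w\|_\infty^2+\Gamma_*$. For $p=1$, divide (16) by $W^{2/3}$ and use $\|\Phi\|\le\Gamma Z^2$. This gives $\frac d{dt}W^{1/3}\le\Gamma\|w\|-Z^2/\Gamma+\Gamma$, which we integrate.

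For the sharp constant, put $\gamma=\Gamma_*/k$ and multiply (16) by $k$. Young's inequality gives
$$
k\dot W\le-\frac{1-\gamma}2\|k\Phi\|^2+\frac{\|w\|^2}{2(1-\gamma)}+k\Gamma_*.
$$
Therefore
$$
\|k\Phi\|_2\le(1-\gamma)^{-1}\|w\|_2+C\Theta_2. \tag{18}
$$

*Step 3: Closing the loop.* Let $\chi=\|\mathcal Sz+\sinh z-\nu-\rho\|$. By (14), $\|\sinh z-\rho\|\le\Gamma k^{-9}Z$, and Lemma 2 applies to each component of $z$. Thus
$$
\|\chi^2\|_p\le\Gamma k^{-6}\big(\|\dot v\|_p+\|Z^2\|_p\big)+C.
$$
By (1) and (15),
$$
\|\hat\Phi-\Phi\|\le\Gamma\chi(Z+\chi)\le\Gamma(k^{-3}Z^2+k^3\chi^2),\qquad\|\dot v\|\le\Gamma kZ^2+\|w\|.
$$
Combining these bounds with (17) yields
$$
k\|\hat\Phi-\Phi\|_p\le\frac\Gamma k\|w\|_p+C\Theta_p. \tag{19}
$$

Next, Lemma 1 gives $\|e\|\le\Gamma\log(2Z)\le\Gamma Z$. By Lemma 3, the inequality $Z\le Z^2/k+k$, and (17),
$$
\|b\|_p\le\Gamma\|Z\|_p+C\le\frac\Gamma k\|w\|_p+C\Theta_p .
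$$
Insert the last two estimates in the definition of $w$. The norm $\|w\|_p$ is finite, so for $k\ge2\Gamma$ its multiples on the right can be absorbed:
$$
\|w\|_p\le\Big(1+\frac\Gamma k\Big)\|\dot u^*/\delta\|_p+C\Theta_p. \tag{20}
$$

*Step 4: Accuracy and global existence.* Take $p=\infty$ and the comparator of Lemma 4. Since $\varepsilon$ is nonincreasing, (17) and (20) give $Z\le CF/\varepsilon(T)$ on $[0,T]$. Lemma 3 and $\|e\|\le\Gamma\log(2Z)$ then give $\|X(T)\|\le C\log(2+F/\varepsilon(T))$. Now $\xi=\delta X+\Pi\xi^*$ and $u=g+\delta a$, with $\|a\|\le\|v\|+\Gamma\|X\|$. This proves (12).

On bounded time intervals the state is therefore bounded and $y$ is Lipschitz. By (2), events cannot accumulate. Hence the solution is global.

*Step 5: Chattering.* Let $p\in\{1,2\}$ and take any comparator with finite cost. We have
$$
\|\dot u/\delta\|_p\le\|k\Phi\|_p+k\|\hat\Phi-\Phi\|_p.
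$$
For $p=2$, use (18)–(20), and square the result by means of $(\alpha+\beta)^2\le(1+1/k)\alpha^2+(1+k)\beta^2$. For $p=1$, use $\|\Phi\|\le\Gamma Z^2$ with (17), (19) and (20). The same estimates hold on every shorter horizon. Thus, for all $t\le T$,
$$
\psi(t):=\int_0^t\Big(\|\dot u/\delta\|^p-R_p\|\dot u^*/\delta\|^p-C\Big)ds\le C,
$$
where $R_2=1+\Gamma/k$ and $R_1=\Gamma k$. As $\delta$ is nonincreasing,
$$
\int_0^T\delta^p\dot\psi\,dt=\delta(T)^p\psi(T)-\int_0^T\psi\,d(\delta^p)\le C\delta(0)^p.
$$
Take the infimum over comparators, recall that $\delta/\varepsilon$ is constant, and let $k_0$ dominate the finitely many constants $\Gamma$ and thresholds used above. This proves (10) and (11). ∎

**Remark 1.** Taking $k\ge k_0\max\{1,1/\kappa\}$ gives the factor $1+\kappa$. This choice needs only an upper bound on $N$, whereas the exact algorithm of [1] also uses $f_0$ and the algebraic connectivity. If $\varepsilon_\infty=0$, the error is $O(t\,\mathrm e^{-\varphi t})$ and the additive terms are bounded in $T$.

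If the inputs are absolutely continuous and vanish at $t=0$, then $u_i^*=\bar f-f_i$ is a comparator, so $J_p^*(T)\le J_p(f;T)$. The bounds on the controls then involve only the motion of the inputs and the additive term, however fast the noise oscillates.

**Remark 2.** Small delays and sampling count as noise. Suppose both ends of a link measure $x_i-x_j$ at time $t-\tau_{ij}(t)\ge0$, where $\tau_{ij}\ge0$ is right-continuous, with additive noise at most $\varepsilon/2$. On any interval $[0,T]$ where (6) holds, (4) and (12) give $\|\dot\xi\|\le C'F$ for a constant $C'$.

Let $\tau_{ij}(t)\le\varepsilon(t)/(8C'F)$. As long as $\|\dot\xi\|\le2C'F$, the delay adds at most $\varepsilon/2$ to the noise, so the bound improves to $C'F$. By continuity of $\dot\xi$ it holds for all time, and Theorem 1 applies.

**Remark 3.** As in [1], conservation of the average relies on $s_i(0)=0$ and on identical link data at both ends. A decaying tolerance also requires a common clock. The exponents in Algorithm 1 are not optimized. The constant $C$ grows rapidly with $\|\xi(0)\|/\delta(0)$, so the initial layer should cover the initial disagreement. The factor $1+\kappa$ is claimed only for $J_2$.

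## IV. Limits on causal average tracking

We now let $\varepsilon$ be constant and $r_i(0)=0$. A *causal algorithm* is any map from inputs to locally absolutely continuous controls such that $u$ on $[0,t]$ depends only on $f$ on $[0,t]$. It may be centralized and may read the inputs without noise.

**Theorem 2.** *Let Assumption 2 hold and let $R\ge1$. Suppose that a causal algorithm satisfies*
$$
\sup_{T\ge0}\big[J_2(u;T)-RJ_2^*(T)-R\varepsilon^2T\big]<\infty \tag{21}
$$
*for every admissible input. Then there is an admissible input for which*
$$
\limsup_{t\to\infty}\|\xi_1(t)\|\ge c\,\varepsilon\left\lfloor\frac{\log(f_0/\varepsilon)}{\log(32R)}\right\rfloor,
$$
*where $c>0$ depends only on $A$ and $B$.*

**Proof:** Let $M$ be the integer in the statement; we may assume $M\ge1$. Let $K$ be a fixed left inverse of $B$, and let $\iota\in\mathbb R^m$ be a unit vector. We use $f_1=-f_2=\phi\iota$, with all other inputs zero. The scalars $Y=\iota^TK\xi_1$ and $U=\iota^Tu_1$ satisfy
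$$
\dot Y=U+\phi+\iota^TKA\xi_1. \tag{22}
$$
A *pulse* of height $H$ and area $h$ is a translate of $H\sin^2(\pi Ht/(2h))$, $0\le t\le2h/H$. It has $\int\dot\phi^2\le3H^3/h$.

There is a constant $\Lambda\ge\max\{1,2\|K\|+\|KA\|\}$ with the following property. Starting from zero error, an agent may ignore a pulse of duration at most one and then return its error to zero in unit time. The control vanishes at both ends, has $\int\|\dot u_i\|^2\le\Lambda^2h^2$, and keeps the error at most $\Lambda h$ throughout. Indeed, the pulse leaves an error of size $O(h)$ in the reachable subspace. On that subspace the system with an added input integrator is controllable, and the steering control can be chosen linear in the error.

Set
$$
h=\varepsilon/\Lambda,\qquad E=Mh/(8\Lambda),\qquad H_j=M\varepsilon(16R)^j,\quad1\le j\le M.
$$
Then $H_M\le\varepsilon(32R)^M\le f_0$. Causality lets us construct the input in rounds:

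1. Wait until $U\ge-H_1/8$, but for at most one time unit.
2. Apply pulses of area $h$ and heights $H_1,H_2,\dots$ consecutively. Call pulse $j$ *answered* if $U\le-H_j/4$ at some instant of it. Stop after the first answered pulse, or after pulse $M$.
3. Rest for one time unit.

Each round lasts between one and three units. Suppose that pulse $j$ is the last of a round. A comparator can cancel the earlier pulses exactly, ignore pulse $j$, and return to zero during the rest. Its cost for both agents is at most
$$
\frac6h\sum_{i<j}H_i^3+2\varepsilon^2\le\frac{H_j^3}{256Rh}+2\varepsilon^2. \tag{23}
$$

Consider a round throughout which $\|\xi_1\|\le E$. Since $\Lambda E\le H_1/8$, equation (22) forces the wait to end with $U\ge-H_1/8$. An unanswered pulse raises $Y$ by at least
$$
h-\Big(\frac{H_j}4+\frac{H_1}8\Big)\frac{2h}{H_j}\ge\frac h4 .
$$
The range of $Y$ has length at most $\Lambda E=Mh/8$, so some pulse $j$ is answered. At its start $U\ge-H_j/8$, by the wait if $j=1$, and because the previous pulse was unanswered if $j>1$.

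Thus $U$ changes by at least $H_j/8$ within time $2h/H_j$. By the Cauchy–Schwarz inequality, this costs at least $H_j^3/(128h)$. The cost exceeds $R$ times (23), plus the allowance $3R\varepsilon^2$ for the round, by at least
$$
\frac{H_1^3}{256h}-5R\varepsilon^2\ge11R\varepsilon^2.
$$
If all late rounds were of this kind, (21) would fail. Hence $\limsup\|\xi_1\|\ge E=M\varepsilon/(8\Lambda^2)$. ∎

**Remark 4.** The algorithm of Theorem 1 satisfies (21) with $R$ independent of $f_0$ and $\varepsilon$. For a fixed network, its error $O(\varepsilon\log(f_0/\varepsilon))$ is therefore of optimal order as $\varepsilon/f_0\to0$.

**Remark 5.** No asymptotically exact algorithm has a leading factor below one in (10) with a bounded additive term. Take $\phi=f_0\sin t$ above, so that $J_2^*(T)\le f_0^2T+O(1)$. If $\xi\to0$, multiply (22) by $\sin t$ and integrate by parts. This gives $\int_0^T\dot U\cos t\,dt=-f_0T/2+o(T)$ along the times with $\cos T=0$. The Cauchy–Schwarz inequality, applied to agents 1 and 2, yields $J_2(u;T)\ge f_0^2T-o(T)$ along those times.

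## V. An Example

We compare (5) analytically with the boundary-layer law of [1]. Let $N=2$, $A=0$, $B=1$ and $\varepsilon_\infty=0$. Write $\theta=\mathrm e^{\varphi t}$, $\delta=\delta_0/\theta$ and $\varepsilon=\alpha\delta$, and take
$$
r_1=-r_2=\varepsilon(t)\sin\theta,\qquad f_1=-f_2=\alpha\delta_0\varphi\,(\cos\theta-\theta^{-1}\sin\theta).
$$
The inputs are bounded and continuous, and the zero control is a comparator. By Theorem 1, law (5) tracks exactly in the limit, with $J_1(u;\infty)$ and $J_2(u;\infty)$ finite.

With $z=(x_1-x_2)/\delta$, the law of [1] is
$$
u_1=-u_2=-c_1\delta z-\frac{c_2z}{1+|z|}.
$$
Let $c_1>0$ and $c_2>\sup|f_1|$. Then
$$
\frac{dz}{d\theta}=\frac z\theta+\frac{2(u_1+f_1)}{\varphi\delta_0}. \tag{24}
$$
There are $z_0,\beta>0$ such that $d|z|/d\theta\le|z|/\theta-\beta$ whenever $|z|\ge z_0$. In that region $|z|/\theta$ decreases at rate at least $\beta/\theta$. Hence $z$ visits $[-z_0,z_0]$ at arbitrarily late times, and it cannot leave once $\theta>z_0/\beta$. So $z$ is bounded.

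Multiply (24) by $\cos\theta$ and integrate up to $\theta=\mathrm e^{\varphi T}$:
$$
\int\frac{dz}{d\theta}\cos\theta\,d\theta-\frac2{\varphi\delta_0}\int u_1\cos\theta\,d\theta=\alpha\mathrm e^{\varphi T}+O(1+T).
$$
Up to bounded terms, the two integrals are at most the variations of $z$ and of $u_1$ in absolute value. Since $z$ is bounded, the formula for $u_1$ shows that the variation of $z$ is at most a constant times that of $u_1$, plus a constant. Therefore $J_1(u;T)$ grows at least like $\mathrm e^{\varphi T}$.

The same growth occurs for any algorithm that tracks this input exactly after a finite time, because it must then apply $u_1=-f_1$.

## VI. Conclusions

On connected undirected graphs, shared relative measurements suffice to track the average of general linear references with near-minimal chattering. The integral of the squared control rate is within a factor $1+\kappa$ of the centralized optimum in hindsight, up to an additive term. The error exceeds the benchmark's tolerance by a constant times a logarithmic factor, and for constant tolerance the logarithm is necessary. We leave open whether the bound on $N$ can be removed, what the best factor for total variation is, and whether the result extends to directed graphs.
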